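# Multi-Server Secure Aggregation with Heterogeneous Security Constraints: A Short Proof for the Three Tight Regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Zhang, He and Caire gave the optimal rate region of two-hop multi-server secure aggregation, for arbitrary monotone families of protected sets and colluding sets, in three parameter regimes. We give a short, self-contained proof of their theorem. The proof partitions the non-colluding users into blocks, one for each message that a server cannot compute from the colluders' data. A single entropy inequality for blocks gives the key-rate converse. A single explicit key construction covers all three regimes over every finite field, and its security is a one-time-pad argument. The parameters of the theorem must be computed over disjoint pairs of protected and colluding sets; an example shows that the statement is false if overlapping pairs are counted. We also recover the lower and upper bounds for the remaining regime whenever the linear program that defines the upper bound is feasible.

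**Index Terms:** Secure aggregation, collusion, key rate, linearized polynomials.

## I. Introduction

In federated learning, a model is trained from the sum of updates that users compute on private data. Secure aggregation [2] delivers this sum while hiding the summands. Its information-theoretic version [3] asks how much communication and how much correlated key material are needed for perfect secrecy.

The answer depends on the network and on who must be protected from whom. Li, Zhang, He and Caire [1] consider several servers, each with its own cluster of users, all of which must learn the global sum. One family of user sets specifies the inputs to protect, and another specifies the users with whom a server may collude. Their main theorem gives the optimal rate region under each of three combinatorial conditions.

The proof in [1] is long. Its converse develops five lemmas, with separate estimates for user messages and server messages. Achievability uses three schemes, two of which are obtained from the Schwartz–Zippel lemma. Security is then established by entropy expansions and a rank computation for each scheme.

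This paper shortens the proof by treating the two kinds of messages alike. Once the colluders' data are given, each message that is still unknown depends on one block of users, and these blocks are disjoint. A block consisting entirely of protected users needs one unit of key. Any other block contains an unprotected input, which already masks it.

### A. Related Work

Zhao and Sun [3] determined the optimal rates for a single server. Li, Zhao and Sun [4] allowed arbitrary protected and colluding sets and introduced implicitly protected users. Their approach was extended to hierarchical [6], decentralized [7] and multi-server [1] networks. The homogeneous multi-server problem is treated in [5]. We know of no proof of the theorem of [1] other than the original.

Several of our ingredients come from this work.

- The inequalities in Lemma 1 are a block form of those in [4, Lemmas 1 and 3] and [1, Lemmas 1, 3 and 5].
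- The order in which Lemma 2 treats the colluders is that of [4, Lemma 4]. That paper also observes informally that implicit users must stay hidden, but it bounds their keys by a separate entropy calculation. We use the observation directly and omit the calculation.
- The choice of the users who receive keys is that of [1], and our masking condition is the property checked in [1, Lemma 6].

Our keys are evaluations of a random linearized polynomial, as in Gabidulin codes [9]. The idea of using these codes to handle all base-field linear observations at once is due to Silva and Kschischang [10]. We apply it with evaluation points that sum to zero. A different structured zero-sum design, based on extended Vandermonde matrices over large fields, was given for hierarchical networks in [8]. None of these results is assumed in our proofs.

### B. Summary of Contributions

- We derive the key-rate converse of [1, Theorem 1] from one inequality. It applies equally to protected blocks, explicitly protected colluders and implicitly protected colluders.
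- We replace the three schemes by one explicit scheme. It works over every finite field, with input length equal to the number of users.
- We prove security by a one-time-pad argument, without computing entropies.
- We identify two qualifications that the statements in [1] need. The parameters must be taken over disjoint pairs (Remark 1), and the bounds for the remaining regime require a feasible linear program (Remark 2).

*Paper Organization:* Section II gives the model and Section III the theorems. Sections IV and V contain the converse and the schemes, and Section VI proves that the schemes are secure. Section VII concludes. The proof of Theorem 1 does not use Section V.

*Notation:* We write $[n]=\{1,\dots,n\}$. For variables indexed by users and a set $A$ of users, $W_A$ is the tuple $(W_i)_{i\in A}$ and $W[A]$ is the sum $\sum_{i\in A}W_i$. Entropies are in $q$-ary units. A tuple is *uniform given* $J$ if its entries are jointly uniform and the tuple is independent of $J$.

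## II. Problem Formulation

There are $U\ge3$ servers. The set $\mathcal K$ of $K$ users is partitioned into nonempty clusters $\mathcal K_1,\dots,\mathcal K_U$, of arbitrary sizes. User $i$ holds $D_i=(W_i,Z_i)$, an input and a key. The inputs are independent and uniform on $\mathbb F_q^L$, and $W_{\mathcal K}$ is independent of $Z_{\mathcal K}$. The keys are functions of a source key $Z_\Sigma$ of $L_{Z_\Sigma}$ symbols of $\mathbb F_q$.

**Communication protocol.** User $i\in\mathcal K_u$ sends to server $u$ a function $X_i$ of $D_i$, of $L_X$ symbols. Server $u$ broadcasts a function $Y_u$ of $X_{\mathcal K_u}$, of $L_Y$ symbols. Server $k$ therefore observes $O_k=(X_{\mathcal K_k},(Y_u)_{u\ne k})$. With $\sigma=W[\mathcal K]$, we require

$$
\text{[Correctness]}\qquad H(\sigma\mid O_k)=0,\qquad k\in[U].\tag{1}
$$

**Security model.** Let $\mathcal S$ (protected sets) and $\mathcal T$ (colluding sets) be nonempty families of subsets of $\mathcal K$, each closed under taking subsets. As in [1], some member of $\mathcal S$ is nonempty, and $|T|\le K-2$ for all $T\in\mathcal T$. For arbitrary sets $S,T$ of users, define the leakage

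$$
\Lambda(k,S,T)=I(O_k;W_S\mid\sigma,D_T).
$$

We require

$$
\text{[Security]}\qquad \Lambda(k,S,T)=0,\qquad k\in[U],\ S\in\mathcal S,\ T\in\mathcal T.\tag{2}
$$

Replacing $S$ by $S\setminus T$ does not change the leakage. It is therefore enough to impose (2) on *configurations*, meaning triples $\tau=(k,S,T)\in[U]\times\mathcal S\times\mathcal T$ with $S\cap T=\emptyset$.

For any disjoint sets $S,T$, a correct scheme satisfies

$$
\Lambda(k,S\cup\{i\},T)=\Lambda(k,S,T)\qquad\text{if }S\cup T=\mathcal K\setminus\{i\},\tag{3}
$$

$$
\Lambda(k,S,T)=I(O_k,D_T;W_S)\qquad\text{if }S\cup T\ne\mathcal K.\tag{4}
$$

Identity (3) holds because $W_i=\sigma-W[S]-W[T]$. For (4), an input outside $S\cup T$ masks $\sigma$, so $W_S$ is independent of $(\sigma,D_T)$. The leakage then equals $I(O_k,\sigma,D_T;W_S)$, and $\sigma$ can be dropped by (1).

**Performance metrics.** The rates are $R_X=L_X/L$, $R_Y=L_Y/L$ and $R_{Z_\Sigma}=L_{Z_\Sigma}/L$. The region $\mathcal R^*$ is the closure of the set of rate triples of schemes that satisfy (1) and (2). It is closed under increasing any coordinate, since a scheme can be repeated and padded with unused symbols.

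### A. Auxiliary Definitions

The first two definitions are those of [1], taken over configurations.

**Definition 1 (Total security set).** For a configuration $\tau=(k,S,T)$, let

$$
\mathcal U_\tau=\{u:\ S\cap\mathcal K_u\ne\emptyset,\ \mathcal K_u\subseteq S\cup T\},\qquad
C_\tau=(S\cap\mathcal K_k)\cup T\cup\bigcup_{u\in\mathcal U_\tau}\mathcal K_u .
$$

A user is *explicit* if it belongs to a member of $\mathcal S$. A non-explicit user $i$ is *implicit* if $C_\tau=\mathcal K\setminus\{i\}$ for some $\tau$. The set of all explicit and implicit users is $\overline S$.

**Definition 2 ($a^*$, $e^*$ and $Q$).** Let

$$
e_\tau=\big|((S\cap\mathcal K_k)\cup T)\cap\overline S\big|+|\mathcal U_\tau\setminus\{k\}|,\qquad
e^*=\max_\tau e_\tau,\qquad a^*=\max_\tau|C_\tau\cap\overline S|.
$$

If $a^*=|\overline S|$, let $Q$ be the union of the sets $C_\tau$ for which $\overline S\subseteq C_\tau$ or $e_\tau=e^*$. Otherwise let $Q=\emptyset$.

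Our proofs use the following description of these quantities.

**Definition 3 (Blocks).** The *$(k,T)$-blocks* $B$ and their messages $M_B$ are:

- the singletons $B=\{i\}$ for $i\in\mathcal K_k\setminus T$, with $M_B=X_i$;
- the nonempty sets $B=\mathcal K_u\setminus T$ for $u\ne k$, with $M_B=Y_u$.

In a configuration $\tau=(k,S,T)$, a block is *exposed* if it is contained in $S$. Let $t_\tau$ be the number of exposed blocks and $E_\tau$ their union.

The blocks partition $\mathcal K\setminus T$. Each $M_B$ is a function of $D_{B\cup T}$, and the remaining entries of $O_k$ are functions of $D_T$. Since $S\cap T=\emptyset$, we have $u\in\mathcal U_\tau$ exactly when $\emptyset\ne\mathcal K_u\setminus T\subseteq S$. Hence

$$
C_\tau=E_\tau\cup T,\qquad e_\tau=t_\tau+|T\cap\overline S|\le K.\tag{5}
$$

**Example 1** (from [1]). Take three clusters of sizes $3,2,2$, and write $(u,v)$ for user $v$ of cluster $u$. Let $\mathcal S$ consist of the subsets of $S_0=\{(1,1),(2,1)\}$, and $\mathcal T$ of the subsets of $T_0=\{(1,2),(2,2),(3,1),(3,2)\}$. In the configuration $(1,S_0,T_0)$, the blocks are $\{(1,1)\}$, $\{(2,1)\}$ and $\{(1,3)\}$, and the first two are exposed. User $(1,3)$ is implicit, $|\overline S|=3$, and $a^*=e^*=2$.

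## III. Main Result

**Theorem 1** ([1, Theorem 1], with parameters taken over disjoint pairs). *Let $\mathbb F_q$ be any finite field. Suppose that one of the following holds:*

1. *$e^*=K$;*
2. *$e^*\le K-1$ and $a^*\le|\overline S|-1$;*
3. *$e^*\le K-1$, $a^*=|\overline S|$ and $|Q|\le K-1$.*

*Then*

$$
\mathcal R^*=\big\{(R_X,R_Y,R_{Z_\Sigma}):\ R_X\ge1,\ R_Y\ge1,\ R_{Z_\Sigma}\ge\min\{e^*,K-1\}\big\}.
$$

**Remark 1 (Disjoint pairs).** The printed definitions in [1] also range over pairs with $S\cap T\ne\emptyset$. A fully colluding cluster can then be counted in $\mathcal U_\tau$, although the proof of [1, Lemma 3] uses a non-colluding user in every counted cluster.

Read in that way, the statement is false. Take four servers with one user each, and label users by their servers. Let $\mathcal S=\{\emptyset,\{1\},\{2\},\{3\},\{1,2\}\}$ and $\mathcal T=\{\emptyset,\{1\}\}$. Then $\overline S=\{1,2,3\}$ and $a^*=e^*=2$, so the optimal key rate is $2$ by Theorem 1. Admitting the triple $(3,\{1,2\},\{1\})$ would raise $e^*$ to $3$, and Condition 2 would still hold.

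Overlapping pairs produce no new sets $C_\tau$, so they do not affect $\overline S$ or $a^*$. When they also leave $e^*$ unchanged, they can only enlarge $Q$. In that case Theorem 1 gives the printed statement as well.

In the remaining regime, $e^*\le K-1$, $a^*=|\overline S|$ and $Q=\mathcal K$. The following bounds apply to it when their linear program is feasible.

**Theorem 2** (cf. [1, Theorem 2 and Corollary 1]). *Let $\mathbb F_q$ be any finite field. Suppose that $a^*=|\overline S|$ and that the linear program*

$$
\min\sum_{i\notin\overline S}b_i\quad\text{subject to}\quad b_i\ge0,\qquad\sum_{i\notin C_\tau}b_i\ge1\ \text{ for all }\tau\text{ with }\overline S\subseteq C_\tau\tag{6}
$$

*is feasible, with value $b^*$. Then $(1,1,e^*+b^*)\in\mathcal R^*$, and every point of $\mathcal R^*$ satisfies $R_X\ge1$, $R_Y\ge1$ and $R_{Z_\Sigma}\ge e^*$.*

**Remark 2 (Feasibility).** Program (6) is feasible exactly when no $C_\tau$ equals $\mathcal K$. Otherwise $b^*$ is undefined, and the bound $R_{Z_\Sigma}\ge e^*$, stated without qualification in [1, Proposition 1], can fail. For three clusters of two users, with all sets protected and no collusion, $e^*=4$ but key rate $3$ is achievable; see [5] or Remark 3.

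## IV. Proof of Theorem 1

We first illustrate both directions on Example 1. The general proofs do not depend on the illustration.

### A. Converse and Achievability for Example 1

Let server 1 collude with $T_0$. By correctness, the pair $(X_{1,1},Y_2)$ has entropy at least $2L$ given $D_{T_0}$. By security, revealing $W_{S_0}$ does not reduce this entropy. It must therefore come from the keys.

For achievability, give users $(1,1)$, $(2,1)$ and $(1,3)$ the keys $N_0$, $N_1$ and $-N_0-N_1$, with $N_0,N_1$ independent and uniform. After subtracting the colluders' contributions, server 1 sees

$$
W_{1,1}+N_0,\qquad W_{2,1}+N_1,\qquad W_{1,3}-N_0-N_1 .
$$

The two exposed blocks are masked by keys. The third is masked by its own input.

### B. General Converse Proof of Theorem 1

Fix a correct and secure scheme. For a $(k,T)$-block $B$, the pair $(M_B,D_{\mathcal K\setminus B})$ determines $O_k$, and hence $\sigma$. Thus

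$$
H(M_B\mid D_{\mathcal K\setminus B})\ge H(\sigma\mid D_{\mathcal K\setminus B})=L.\tag{7}
$$

Every $X_i$ and every $Y_u$ is the message of a $(k,\emptyset)$-block for some $k$. So $R_X\ge1$ and $R_Y\ge1$.

**Lemma 1.** *Let $E$ be a union of $t$ distinct $(k,T)$-blocks, with $E\cup T\ne\mathcal K$ and $\Lambda(k,E,T)=0$. Then $H(Z_E\mid Z_T)\ge tL$.*

*Proof.* Let $M$ be the tuple of the messages of these blocks. Then

$$
H(Z_E\mid Z_T)\ \ge\ H(M\mid W_E,D_T)\ =\ H(M\mid D_T)\ \ge\ \sum_{B\subseteq E}H(M_B\mid D_{\mathcal K\setminus B})\ \ge\ tL,
$$

where the sum is over the $t$ blocks. The first step holds because $M$ is a function of $(Z_E,W_E,D_T)$. The second follows from (4). The third is the chain rule, since $D_{\mathcal K\setminus B}$ determines $D_T$ and the messages of all other blocks. The last is (7). ∎

**Lemma 2.** *For every $T\in\mathcal T$, we have $H(Z_T)\ge|T\cap\overline S|\,L$.*

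*Proof.* We may assume $T\cap\overline S\ne\emptyset$. By induction on $|T|$, it suffices to find $i\in T\cap\overline S$ with $H(Z_i\mid Z_{T\setminus\{i\}})\ge L$.

If $T$ contains an explicit user $i$, apply Lemma 1 to the block $\{i\}$, the server of $i$, and the colluding set $T\setminus\{i\}$.

Otherwise, take an implicit user $i\in T$ and a configuration $\tau'=(k',S',T')$ with $E_{\tau'}\cup T'=\mathcal K\setminus\{i\}$. The $(k',T')$-blocks partition $\mathcal K\setminus T'$, so $\{i\}$ is one of them. By (3) and (2),

$$
\Lambda(k',\{i\},T')\le\Lambda(k',E_{\tau'}\cup\{i\},T')=\Lambda(k',E_{\tau'},T')=0 .
$$

Since $|T'|\le K-2$, Lemma 1 gives $H(Z_i\mid Z_{T'})\ge L$. All users of $E_{\tau'}$ are explicit and no user of $T$ is, so $T\setminus\{i\}\subseteq T'$. Hence $H(Z_i\mid Z_{T\setminus\{i\}})\ge L$. ∎

Adding the two lemmas and using (5), we obtain

$$
L_{Z_\Sigma}\ge H(Z_T)+H(Z_{E_\tau}\mid Z_T)\ge e_\tau L\qquad\text{whenever }C_\tau\ne\mathcal K.\tag{8}
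$$

If some $C_\tau$ equals $\mathcal K$, then $a^*=|\overline S|$ and $Q=\mathcal K$. Conditions 2 and 3 exclude this, so under either of them (8) gives $R_{Z_\Sigma}\ge e^*$.

Under Condition 1, take $\tau$ with $e_\tau=K$. It has an exposed block, because $|T|\le K-2$. Deleting that block from $S$ gives a configuration $\tau'$ with $e_{\tau'}=K-1$ and $C_{\tau'}\ne\mathcal K$. Now (8) gives $R_{Z_\Sigma}\ge K-1$. This completes the converse.

### C. General Achievability Proof of Theorem 1

We use keys $Z_i\in\mathbb F_q^L$ and messages satisfying

$$
Z[\mathcal K]=0,\qquad X_i=W_i+Z_i,\qquad Y_u=X[\mathcal K_u].\tag{9}
$$

Then $R_X=R_Y=1$, and each server obtains $\sigma$ by adding everything it observes. Section VI shows that such a scheme is secure under the following *masking condition*.

> **(M)** For every configuration $\tau=(k,S,T)$ with $C_\tau\ne\mathcal K$, the tuple of sums $Z[B]$ over the exposed blocks $B$ is uniform given $Z_T$.

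The next lemma supplies the keys.

**Lemma 3.** *Let $\emptyset\ne P\subseteq\mathcal K$, let $r\le K\le\ell$, and let $\mathbb F=\mathbb F_{q^\ell}$. From $r$ independent uniform elements of $\mathbb F$, one can form keys $Z_i\in\mathbb F$ that vanish outside $P$, sum to zero, and have the following property. If $A_1,\dots,A_t$ are disjoint nonempty subsets of $P$ that do not cover $P$, and $t\le r$, then $(Z[A_1],\dots,Z[A_t])$ is uniform.*

*Proof.* Assign $\mathbb F_q$-linearly independent elements $\alpha_i\in\mathbb F$ to all users of $P$ but one, and assign minus their sum to the last. The only $\mathbb F_q$-linear relations among these elements are those with all coefficients equal. Put $\alpha_i=0$ for $i\notin P$. With $N_0,\dots,N_{r-1}$ independent and uniform on $\mathbb F$, set

$$
f(x)=\sum_{j=0}^{r-1}N_j\,x^{q^j},\qquad Z_i=f(\alpha_i).\tag{10}
$$

The map $f$ is $\mathbb F_q$-linear, so $Z[A]=f(\alpha[A])$ for every set $A$. In particular, the keys vanish outside $P$ and sum to zero.

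The elements $\beta_j=\alpha[A_j]$ are $\mathbb F_q$-linearly independent. Indeed, a relation among them is a relation among $(\alpha_i)_{i\in P}$ in which an uncovered user has coefficient zero. Extend them to independent elements $\beta_1,\dots,\beta_r$ of $\mathbb F$.

If $f$ vanishes at $\beta_1,\dots,\beta_r$, then it vanishes on their span, which has $q^r$ elements. Its degree is less than $q^r$, so all its coefficients are zero. Hence the linear map $(N_0,\dots,N_{r-1})\mapsto(f(\beta_1),\dots,f(\beta_r))$ is a bijection of $\mathbb F^r$, and its output is uniform. ∎

Take $L=\ell=K$, identify $\mathbb F_q^L$ with $\mathbb F$, and apply Lemma 3 with $r=\min\{e^*,K-1\}$. The key rate is $r$. We choose $P\supseteq\overline S$ below.

For a configuration $\tau$ with $C_\tau\ne\mathcal K$, let $\mathcal A_\tau$ consist of the exposed blocks and the singletons $\{i\}$ for $i\in T\cap P$. These are disjoint nonempty subsets of $P$. By (5), their union is $C_\tau\cap P$, and

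$$
|\mathcal A_\tau|=e_\tau+|T\cap(P\setminus\overline S)|.
$$

The keys outside $P$ are zero. So Lemma 3 gives (M) provided that

$$
P\not\subseteq C_\tau\qquad\text{and}\qquad|\mathcal A_\tau|\le r.\tag{11}
$$

*1) Condition 1.* Take $P=\mathcal K$. Then $P\not\subseteq C_\tau$ and $|\mathcal A_\tau|\le|C_\tau|\le K-1=r$.

*2) Condition 2.* Take $P=\overline S$. Then $P\not\subseteq C_\tau$ because $a^*<|\overline S|$, and $|\mathcal A_\tau|=e_\tau\le r$.

*3) Condition 3.* Fix a user $j\notin Q$ and take $P=\overline S\cup\{j\}$. If $j\notin C_\tau$, then $P\not\subseteq C_\tau$ and $|\mathcal A_\tau|=e_\tau\le r$. If $j\in C_\tau$, the definition of $Q$ forces $\overline S\not\subseteq C_\tau$ and $e_\tau<e^*$. Then $P\not\subseteq C_\tau$ and $|\mathcal A_\tau|\le e_\tau+1\le r$.

Thus (11) holds in every case. Together with Lemma 4 in Section VI, this proves Theorem 1. ∎

**Remark 3 (The homogeneous case).** Suppose that all clusters have size $V$, all sets are protected, and any set of at most $c\le K-2$ users may collude. There are at most $U+V-1$ blocks, and if $C_\tau\ne\mathcal K$, one of them is not exposed. Hence (11) holds with $P=\mathcal K$ and $r=\min\{U+V+c-2,\,UV-1\}$. This is the optimal key rate found in [5], where the construction is randomized and an explicit one is asked for. Formula (10) provides one with input length $L=K$.

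## V. Proof of Theorem 2

Feasibility of (6) implies that no $C_\tau$ equals $\mathcal K$. The lower bounds therefore follow from (7) and (8).

For achievability, take a rational optimal solution $b_i=p_i/d$ of (6), with integers $p_i\ge0$ and $d\ge1$. Choose $\ell\ge K$ such that $\mathbb F=\mathbb F_{q^\ell}$ contains disjoint sets $\Gamma_i$ of sizes $p_i$, for $i\notin\overline S$. Let $L=d\ell$ and regard inputs as elements of $\mathbb F^d$. Set

$$
Z_i=\sum_{\gamma\in\Gamma_i}N'_\gamma\,(1,\gamma,\dots,\gamma^{d-1})\quad(i\notin\overline S),\qquad\rho=Z[\mathcal K\setminus\overline S],
$$

where the $N'_\gamma$ are independent and uniform on $\mathbb F$.

Independently, give the users of $\overline S$ keys from $d$ independent copies of Lemma 3 with $P=\overline S$ and $r=e^*$, one copy per coordinate. Then subtract $\rho$ from the key of one fixed user of $\overline S$. The keys sum to zero, and their rate is $(de^*+\sum_ip_i)/d=e^*+b^*$. The messages are those of (9).

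Form $\mathcal A_\tau$ as before, with $P=\overline S$. It has $e_\tau\le e^*$ members. To verify (M), it suffices to show that $(Z[A])_{A\in\mathcal A_\tau}$ is uniform given $Z_{T\setminus\overline S}$.

If $\overline S\not\subseteq C_\tau$, Lemma 3 shows that this tuple is uniform even given $Z_{\mathcal K\setminus\overline S}$.

If $\overline S\subseteq C_\tau$, then $\mathcal A_\tau$ partitions $\overline S$, so the entries of the tuple add up to $-\rho$. Omit one entry. By Lemma 3, the others are uniform given $Z_{\mathcal K\setminus\overline S}$, and hence given $(\rho,Z_{T\setminus\overline S})$. By (6), the users outside $C_\tau$, none of whom colludes, contribute at least $d$ distinct Vandermonde vectors to $\rho$. These vectors span $\mathbb F^d$, so $\rho$ is uniform given $Z_{T\setminus\overline S}$. The retained entries and $\rho$ are thus jointly uniform given $Z_{T\setminus\overline S}$, and they correspond bijectively to the full tuple.

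So (M) holds, and Lemma 4 completes the proof. ∎

## VI. Proof of Security

**Lemma 4.** *A scheme of the form (9) that satisfies (M) is secure.*

*Proof.* Fix a configuration $\tau=(k,S,T)$. If $S\cup T=\mathcal K$, delete one user from $S$; by (3), the leakage is unchanged. We may therefore assume that $S\cup T\ne\mathcal K$, and then $C_\tau\ne\mathcal K$.

Consider the block sums $X[B]=W[B]+Z[B]$. Let $G$ be the tuple of these sums over the exposed blocks, and $G'$ the tuple over the other blocks.

- By (M) and the independence of inputs and keys, $G$ is uniform given $(W_S,D_T)$.
- Each block that is not exposed contains a user outside $S\cup T$, whose input enters no other block sum. So $G'$ is uniform given $(W_{S\cup T},Z_{\mathcal K})$, and these variables determine $(G,W_S,D_T)$.

It follows that $(G,G')$ is uniform given $(W_S,D_T)$. Since $W_S$ is independent of $D_T$, it is independent of $(G,G',D_T)$. By (9), this triple determines $O_k$. Hence $I(O_k,D_T;W_S)=0$, and (4) gives $\Lambda(k,S,T)=0$. ∎

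## VII. Conclusion

In the three regimes of Theorem 1, the key rate comes from one count: a unit for each exposed block and a unit for each colluder in $\overline S$, maximized over configurations with $C_\tau\ne\mathcal K$. Lemma 1 shows that each unit is necessary, and the evaluations of one linearized polynomial supply them all. We have not determined the exact key rate throughout the remaining regime.
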